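# A SHORT PROOF OF ASYMPTOTIC COVERAGE FOR REPLICATED ROBBINS–MONRO ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hsieh and Glynn (2002) showed that $m\ge d+1$ independent runs of a $d$-dimensional Robbins–Monro algorithm yield an asymptotically exact confidence region for the optimizer. The main hypotheses are inward drift, differentiability of the drift at the optimizer, steps $a/n$ with $a$ large enough, and non-degenerate noise satisfying continuity and second moment conditions. Their argument imports a central limit theorem for the algorithm and the distribution of Hotelling's statistic. We give a short proof of the whole result under the same hypotheses, including both imported facts. The principal saving is in the central limit theorem, which we obtain from one moment bound and one telescoping sum. No almost sure convergence theorem, martingale limit theorem, or auxiliary linear process is needed.

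## 1 INTRODUCTION

The output of a stochastic approximation algorithm is random, and its limiting covariance involves derivatives that are hard to estimate. Hsieh and Glynn (2002) avoid this estimation problem by running the algorithm a fixed number of times and studentizing the average of the outputs. Their Theorem 2 gives an $F$ limit for the studentized average of at least $d+1$ independent copies of any estimator with a non-degenerate normal limit in $\mathbb R^d$. Their Proposition 3 applies this to the Robbins–Monro algorithm, by way of a central limit theorem (CLT), their Theorem 1.

Most of the work behind these results is done outside their paper. The CLT is quoted from Nevel'son and Has'minskii (1973). The invertibility of the limiting and sample covariance matrices rests on further references, and the law of Hotelling's statistic is taken as known.

We prove all three results under their original hypotheses, Assumptions A and B below, and retain their numbers. Apart from calculus, linear algebra and elementary properties of normal vectors, we use only Lévy's continuity theorem, the continuous mapping theorem, and convergence of moments under uniform integrability.

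Section 2 proves the CLT. A reshaped Lyapunov function gives the rate $n^{-1/2}$ on an arbitrarily large ball, so that convergence need not be established first. The nonlinearity of the drift and the non-normality of the noise are then absorbed into a single error term, whose sum telescopes. Section 3 proves the $F$ limit and the coverage statement. The idea there is that of Hotelling (1931), and we only shorten the algebra. Section 4 compares the argument with the shortest earlier proofs known to us, and Section 5 concludes.

## 2 THE CENTRAL LIMIT THEOREM FOR THE ROBBINS–MONRO ALGORITHM

Vectors are rows, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the operator norm. For $\theta\in\mathbb R^d$, let $Z(\theta)$ be a random vector with law $F(\cdot\,;\theta)$ and mean $h(\theta)$. We seek a root $\theta^*$ of $h$. In optimization, $h$ is the gradient of the objective. Given $\theta_0$ and $a>0$, the algorithm is

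$$\theta_k=\theta_{k-1}+\frac ak Z_k,\qquad k\ge1, \tag{1}$$

where the conditional law of $Z_k$ given $\mathcal F_{k-1}=\sigma(\theta_0,Z_1,\dots,Z_{k-1})$ is $F(\cdot\,;\theta_{k-1})$.

**Assumption A.**

i) $h(\theta)=(\theta-\theta^*)H+o(|\theta-\theta^*|)$ as $\theta\to\theta^*$, for some matrix $H$;

ii) $A=aH+\frac12I$ is symmetric and negative definite;

iii) $\sup\{h(\theta)(\theta-\theta^*)^T:\varepsilon<|\theta-\theta^*|<1/\varepsilon\}<0$ for each $\varepsilon>0$;

iv) $Z(\theta)\Rightarrow Z(\theta^*)$ as $\theta\to\theta^*$;

v) the variables $|Z(\theta)|^2$ are uniformly integrable for $\theta$ in some neighborhood of $\theta^*$;

vi) $E|Z(\theta)|^2\le\kappa(1+|\theta|^2)$ for some $\kappa<\infty$ and all $\theta$.

**Theorem 1.** *Under Assumption A, the iterates (1) satisfy $\sqrt n(\theta_n-\theta^*)\Rightarrow N(0,C)$, where*

$$C=\int_0^\infty e^{Au}Se^{Au}\,du,\qquad S=a^2EZ(\theta^*)^TZ(\theta^*).$$

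For the rest of this section we take $\theta^*=0$, which changes only $\kappa$. We also take $\theta_0$ to be deterministic. A random starting point is handled by conditioning on it and applying bounded convergence, since $C$ does not involve $\theta_0$.

Fix $\lambda\in(0,1)$ such that every eigenvalue of $A$ is less than $-\lambda$. For $R>|\theta_0|$, put

$$\tau=\inf\{k:|\theta_k|>R\}.$$

The event $\{\tau\ge k\}$ belongs to $\mathcal F_{k-1}$, and $|\theta_{k-1}|\le R$ on it. The letter $K$ denotes finite constants that may depend on $R$ and may change from line to line.

Our first estimate concerns the size of the iterates. Away from the origin, the drift may be too weak to make $|\theta_k|^2$ decrease at the required rate. We compensate by using a steeper function. Rescaling a Lyapunov function in this way is a familiar device in deterministic stability theory; see, for example, Grüne, Sontag, and Wirth (1999).

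**Proposition 1.** *Under Assumption A,*

*a) $P(\tau<\infty)\to0$ as $R\to\infty$;*

*b) for each fixed $R$, $E[|\theta_k|^2;\tau>k]=O(1/k)$.*

**Proof.** By iii), $h(\theta)\theta^T\le0$ everywhere. Expanding the square in (1) and using vi) gives

$$E[1+|\theta_k|^2\mid\mathcal F_{k-1}]\le(1+a^2\kappa/k^2)(1+|\theta_{k-1}|^2).$$

The sequence stopped at $\tau$ obeys the same inequality. Hence

$$R^2P(\tau\le k)\le E|\theta_{k\wedge\tau}|^2\le(1+|\theta_0|^2)\prod_{j\ge1}(1+a^2\kappa/j^2)<\infty,$$

which proves a).

For b), conditions i) and ii) provide $\rho\in(0,R)$ such that

$$2ah(\theta)\theta^T=2\theta A\theta^T-|\theta|^2+o(|\theta|^2)\le-(1+\lambda)|\theta|^2\qquad(|\theta|\le\rho).$$

By iii), there is $L>0$ such that $2ah(\theta)\theta^T\le-(1+\lambda)/L$ for $\rho\le|\theta|\le R$. In both ranges,

$$2ah(\theta)\theta^T\,(1+L|\theta|^2)\le-(1+\lambda)|\theta|^2. \tag{2}$$

Let $U\ge0$ be a smooth, compactly supported function with

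$$U(\theta)=|\theta|^2e^{L|\theta|^2}\qquad(|\theta|\le R+1).$$

After multiplication by $e^{L|\theta|^2}$, inequality (2) reads $ah(\theta)\nabla U(\theta)^T\le-(1+\lambda)U(\theta)$ for $|\theta|\le R$. Put $v_k=E[U(\theta_k);\tau>k]$. The Hessian of $U$ is bounded, so Taylor's formula and vi) give

$$v_k\le E[U(\theta_k);\tau\ge k]\le\Big(1-\frac{1+\lambda}{k}\Big)v_{k-1}+\frac K{k^2}.$$

It follows by induction that $kv_k\le K'=\max(v_1,K/\lambda)$, because for $k\ge2$,

$$kv_k\le(k-1-\lambda)\frac{K'}{k-1}+\frac Kk\le K'.$$

Since $|\theta|^2\le U(\theta)$ for $|\theta|\le R$, this proves b). □

The second estimate concerns a single step. Put $Y(\theta)=a(Z(\theta)-\theta H)$. We do not center this vector, so it carries both the noise and the nonlinear part of the drift. We measure its distance from $N(0,S)$ by

$$D(\theta,s)=\big|Ee^{iY(\theta)s^T}-e^{-sSs^T/2}\big|.$$

**Proposition 2.** *Under Assumption A, for each $R$ and each $\varepsilon>0$ there is $K_\varepsilon\ge1$ such that*

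$$D(\theta,s)\le|s|(\varepsilon r+K_\varepsilon r^2),\qquad r=|\theta|+|s|,$$

*for all $|\theta|\le R$ and $s\in\mathbb R^d$.*

**Proof.** Write $Y=Y(\theta)$. The inequalities $|e^{ix}-1-ix+x^2/2|\le x^2\min(1,|x|)$ for real $x$ and $|e^{-y}-1+y|\le y^2$ for $y\ge0$ give

$$D(\theta,s)\le|s|\,|EY|+|s|^2\Big(\|EY^TY-S\|+E\big[|Y|^2\min(1,|s||Y|)\big]+\|S\|^2|s|^2\Big).$$

By i), $EY=o(|\theta|)$. Each term in parentheses tends to zero as $r\to0$, the first by iv) and v), and the second by v). Thus there is $\eta>0$ such that $D(\theta,s)\le\varepsilon|s|r$ whenever $r\le\eta$. If $r>\eta$ and $|\theta|\le R$, then $|e^{ix}-1|\le|x|$ and vi) give

$$D(\theta,s)\le|s|\big(E|Y|+E|N(0,S)|\big)\le K|s|\le K\eta^{-2}|s|r^2.\qquad\square$$

We now add up the one-step errors. As in Fabian (1968), we move the argument of the characteristic function along the linear part of the recursion. As in proofs of the martingale CLT (Brown 1971), we divide by the Gaussian characteristic function that we expect to see.

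**Proof of Theorem 1.** Put $u_k=\sqrt k\,\theta_k$ and $Y_k=a(Z_k-\theta_{k-1}H)$. For $k\ge2$, recursion (1) is exactly

$$u_k=u_{k-1}B_k+\frac{Y_k}{\sqrt k},\qquad B_k=\sqrt{\frac k{k-1}}\Big(I+\frac{aH}k\Big)=I+\frac Ak+O(k^{-2}). \tag{3}$$

The matrices $B_k$ are symmetric. Integrating the derivative of $e^{Au}Se^{Au}$ shows that $AC+CA=-S$. Consequently, for all $k$ larger than some $N_0\ge1$,

$$\|B_k\|\le1-\frac\lambda k,\qquad C-B_kCB_k=\frac Sk+O(k^{-2}). \tag{4}$$

Fix $t\in\mathbb R^d$, $R>|\theta_0|$, $\varepsilon>0$ and $n>N\ge N_0$. From now on $K$ may depend on $t$ and $R$, but not on $k$, $n$, $N$ or $\varepsilon$. Define

$$t_n=t,\qquad t_{k-1}=t_kB_k\quad(N<k\le n).$$

By (4), $\lambda|t_k|/k\le|t_k|-|t_{k-1}|$. Hence $|t_N|\le|t_k|\le|t|$ and

$$\sum_{k=N+1}^n\frac{|t_k|}k\le\frac{|t|}\lambda. \tag{5}$$

Since the harmonic series diverges, $t_N\to0$ as $n\to\infty$ with $N$ fixed.

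For $N\le k\le n$, let

$$M_k=\exp\big(iu_kt_k^T+\tfrac12t_kCt_k^T\big),\qquad\text{so that}\quad|M_k|\le\beta=e^{\|C\||t|^2/2}.$$

Bounded convergence gives $EM_N\to1$ as $n\to\infty$. By Lévy's continuity theorem, it suffices to show that $EM_n=e^{tCt^T/2}Ee^{iu_nt^T}$ also tends to 1.

Put $s_k=t_k/\sqrt k$ and $q_k=\frac12t_k(C-B_kCB_k)t_k^T$. By (3),

$$M_k-M_{k-1}=M_{k-1}e^{q_k}\big(e^{iY_ks_k^T}-e^{-q_k}\big).$$

The factor $M_{k-1}e^{q_k}$ is $\mathcal F_{k-1}$-measurable and has modulus $|M_k|\le\beta$. By (4), $|e^{-q_k}-e^{-s_kSs_k^T/2}|\le K|t_k|/k^2$. Conditioning on $\mathcal F_{k-1}$ therefore gives

$$\big|E[M_k-M_{k-1};\tau\ge k]\big|\le\beta E[D(\theta_{k-1},s_k);\tau\ge k]+K|t_k|/k^2.$$

Let $r_k=|\theta_{k-1}|+|s_k|$. Proposition 1 b) gives $E[r_k^2;\tau\ge k]\le K/k$, and hence $E[r_k;\tau\ge k]\le K/\sqrt k$. Proposition 2 now yields

$$\big|E[M_k-M_{k-1};\tau\ge k]\big|\le K\,\frac{|t_k|}k\Big(\varepsilon+\frac{K_\varepsilon}{\sqrt k}\Big). \tag{6}$$

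The sum of $(M_k-M_{k-1})1_{\{\tau\ge k\}}$ over $N<k\le n$ is $M_\sigma-M_N$, where $\sigma=\max(N,\tau\wedge n)$. Moreover, $M_\sigma=M_n$ when $\tau=\infty$. Summing (6) with the help of (5), we find that

$$|EM_n-EM_N|\le2\beta P(\tau<\infty)+K\Big(\varepsilon+\frac{K_\varepsilon}{\sqrt N}\Big).$$

The right side thus bounds $\limsup_n|EM_n-1|$, a quantity that does not depend on $N$, $\varepsilon$ or $R$. Let $N\to\infty$, then $\varepsilon\to0$, and finally $R\to\infty$, using Proposition 1 a). □

## 3 CONFIDENCE REGIONS FROM INDEPENDENT REPLICATIONS

The cancellation of the covariance matrix applies to any estimator $\alpha_n$ of a parameter $\alpha\in\mathbb R^d$ that has the following property.

**Assumption B.** $\sqrt n(\alpha_n-\alpha)\Rightarrow N(0,\Gamma)$, where $\Gamma$ is positive definite.

Fix $m$, and let $\alpha_{1n},\dots,\alpha_{mn}$ be independent copies of $\alpha_n$, with average $\bar\alpha_n$. For $m\ge2$, set

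$$V_n=\frac1{m-1}\sum_{j=1}^m(\alpha_{jn}-\bar\alpha_n)^T(\alpha_{jn}-\bar\alpha_n),\qquad T_n(x)=m(\bar\alpha_n-x)V_n^{-1}(\bar\alpha_n-x)^T.$$

A quadratic form that calls for the inverse of a singular matrix is given the value $+\infty$. The limit below is finite, so $V_n$ is singular with vanishing probability and any other convention gives the same result.

**Theorem 2.** *Under Assumption B, as $n\to\infty$,*

*a) $\sqrt{mn}(\bar\alpha_n-\alpha)\Rightarrow N(0,\Gamma)$;*

*b) if $m\ge d+1$, then $T_n(\alpha)\Rightarrow\dfrac{d(m-1)}{m-d}F_{d,m-d}$.*

Here $F_{d,m-d}$ is the ratio of independent variables $\chi^2_d/d$ and $\chi^2_{m-d}/(m-d)$. The proof combines Hotelling's (1931) use of spherical symmetry with the regression device of Fisher (1936).

**Proof.** Let $X_n$ be the $m\times d$ matrix with rows $\sqrt n(\alpha_{jn}-\alpha)$, and let $e=(1,\dots,1)\in\mathbb R^m$. By independence, $X_n\Rightarrow G$, where $G$ has independent $N(0,\Gamma)$ rows. Part a) is the statement $eX_n/\sqrt m\Rightarrow eG/\sqrt m$.

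For an $m\times d$ matrix $X$ and $v\in\mathbb R^m$, put

$$W(X,v)=|v|^2X^TX-(vX)^T(vX),\qquad Q(X,v)=vX\,W(X,v)^{-1}(vX)^T.$$

Since $W(X_n,e)=m(m-1)nV_n$, we have $T_n(\alpha)=(m-1)Q(X_n,e)$.

If $O$ is an orthogonal $m\times m$ matrix and $c>0$, then $Q(OX,cvO^T)=Q(X,v)$. Also, $OG$ has the law of $G$, since both are centered Gaussian with the same covariances. Thus the law of $Q(G,v)$ is the same for all $v\ne0$. We may therefore compute it by replacing $v$ with a standard normal vector $g\in\mathbb R^m$ independent of $G$.

The $d$ columns of $G$ and the vector $g^T$ have a joint density, and $d+1\le m$. They are therefore almost surely linearly independent, and the strict Cauchy–Schwarz inequality shows that $W=W(G,g)$ is positive definite. Decompose $g$ orthogonally as $g=p+w$, with $p=bG^T$ for some $b\in\mathbb R^d$ and $wG=0$. Then $w\neq0$, $bG^TG=gG$ and $b(gG)^T=|p|^2$. Hence

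$$bW=(|g|^2-|p|^2)\,gG=|w|^2gG,\qquad\text{so that}\qquad Q(G,g)=\frac{b(gG)^T}{|w|^2}=\frac{|p|^2}{|w|^2}. \tag{7}$$

Given $G$, the vectors $p$ and $w$ are the projections of $g$ on orthogonal subspaces of dimensions $d$ and $m-d$. Their squared lengths are independent chi-square variables, so $Q(G,e)$ has the law of $\frac d{m-d}F_{d,m-d}$.

In particular, $Q(G,e)$ is almost surely finite. This means that $W(G,e)$ is invertible, so $Q(\cdot,e)$ is almost surely continuous at $G$. The continuous mapping theorem gives b). □

To return to stochastic approximation, take $\alpha=\theta^*$, and let $\alpha_{1n},\dots,\alpha_{mn}$ be the $n$th iterates of $m$ independent replications of (1). Define

$$\Lambda_n(z)=\Big\{\theta:T_n(\theta)\le\frac{d(m-1)}{m-d}\,z\Big\}.$$

**Proposition 3.** *Let Assumption A hold, let $EZ(\theta^*)^TZ(\theta^*)$ be non-singular, and let $m\ge d+1$. If $0<\delta<1$ and $P(F_{d,m-d}\le z)=1-\delta$, then*

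$$P(\theta^*\in\Lambda_n(z))\to1-\delta\qquad(n\to\infty).$$

**Proof.** The integrand defining $C$ is positive definite, and hence so is $C$. Theorem 1 thus supplies Assumption B with $\Gamma=C$. Now apply Theorem 2 b), noting that the $F$ distribution has no atoms. □

We have corrected two misprints in the statements of Hsieh and Glynn (2002). The transpose in their Theorem 2 b) belongs on the right-hand factor, since vectors are rows. Also, their displayed confidence region omits the factor $m$ that appears in their Theorem 2. Without that factor, the limiting coverage is $P(F_{d,m-d}\le mz)$, which exceeds $1-\delta$.

## 4 COMPARISON WITH EARLIER PROOFS

Nearly all the length of a complete proof of Proposition 3 lies in Theorem 1, whose history goes back to Chung (1954) and Sacks (1958). The shortest earlier argument known to us, and the closest to ours, is that of Fabian (1968). Renlund (2011) gives a detailed scalar version. Applied to (1), that route has five stages, which compare with Section 2 as follows.

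| Stage in the earlier route | In Section 2 |
|---|---|
| Prove separately that $\theta_n\to\theta^*$ almost surely, usually by supermartingale convergence | Not needed |
| Use Egorov's theorem to construct a modified process with uniformly convergent coefficients | One exit time from a large ball |
| Introduce a centered linear process, bound its moments, and show that it tracks the modified process | One moment bound for the original iterates |
| Compare its characteristic function with a recursively defined approximation, uniformly over bounded frequencies | The sum (5), for a single $t$ |
| Identify the limit of that approximation by running the recursion with Gaussian noise | Not needed, as $C$ is built into $M_k$ |

The earlier route also invokes Chung's lemma on numerical recursions several times. All that remains of it here is the one-line induction in Proposition 1.

Two choices account for most of these savings. First, inequality (2) holds on the whole ball of radius $R$, so we never wait for the iterates to enter and remain in a small neighborhood of the root. Second, leaving $Y(\theta)$ uncentered lets Proposition 2 treat the linearization error and the Gaussian approximation together.

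Later proofs, such as those of Fort (2015), Haque et al. (2026), and Kong and Srikant (2026), also separate a linear process from a remainder. They address harder questions, namely Markovian noise or rates of convergence, under different hypotheses. For example, Haque et al. require third moments and a power bound on the linearization error. They also assume a global Lyapunov function with a drift inequality like the one that we derive for $U$ on each ball.

For Theorem 2, the textbook route uses the independence of the sample mean and covariance, followed by Wishart distribution theory (Anderson 2003). The geometric route of Hotelling (1931) is shorter; see also Langsrud (2004). In a recent account, Li, Pan, and Zhou (2026) obtain the projection formula from the Sherman–Morrison identity and note that the Gaussian subspace is uniformly distributed. Identity (7) reaches the chi-square ratio directly, and the same proof settles invertibility. This is a modest economy in a classical argument, and we claim no new idea for Theorem 2 taken alone.

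## 5 CONCLUDING REMARKS

Under Assumption A, with non-degenerate noise and $m\ge d+1$, the validity of the Hsieh–Glynn confidence region rests on three short calculations. Inequality (2) gives the rate of convergence, the sum (5) carries a one-step Taylor expansion to the normal limit, and identity (7) gives the $F$ distribution. The argument does not address two matters:

1. It gives no rate for the coverage error, which would require quantitative versions of conditions i), iv) and v).
2. It does not cover gains for which $aH+\frac12I$ has a non-negative eigenvalue, since both (2) and (5) need $\lambda>0$.
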